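\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dC}{d_{\mathcal C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\title{Worst-Case Gaussian Boundary Estimates for Convex Sets
via Minimax Detection, with Applications to Vertex Degrees in Random Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothing arguments for normal approximation need a bound on the probability that a
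Gaussian vector lies near the boundary of a convex set. For every positive definite
covariance matrix and every norm, we show that the largest probability of a boundary strip
of width $\eps$ lies between $1/20$ and $22$ times $\min\{1,\eps\rho\}$. Here $\rho$ is the
minimax radius, in the dual norm, for detecting an exponential tilt of the vector. The same
equivalence holds for polyhedra with any prescribed set of normals. For the non-degenerate
covariance matrices of vertex degrees in Erd\H{o}s--R\'enyi hypergraphs, we evaluate $\rho$
up to absolute constants for all norms invariant under permutations and sign changes. This
determines, up to constants, how far the boundary estimate in the smoothing lemma of Zhu,
Xu and Reinert can be improved. We also construct examples showing that the powers of the
smooth distance and of the eigenvalue ratio in that lemma are optimal.
\end{abstract}

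\noindent\textbf{Keywords:} Gaussian perimeter; anti-concentration; minimax detection;
Stein's identity; convex set distance; Erd\H{o}s--R\'enyi hypergraphs

\section{Introduction}\label{sec:intro}

Many tests for network models accept when a vector of counts falls into a convex set. To
calibrate such a test by a normal approximation, one usually replaces the indicator of the
set by a smooth function. The price is the Gaussian probability of a strip along the
boundary. When the number of counts is large, this price can dominate the final bound.

Zhu, Xu and Reinert \cite{ZXR} follow this route for the degrees of $d$ sampled vertices in
a non-uniform Erd\H{o}s--R\'enyi hypergraph. Let $G\sim N(0,V)$ in $\R^d$, where $V$ has
largest eigenvalue $1$ and smallest eigenvalue $\tau>0$. Their smoothing lemma
\cite[Lemma~2]{ZXR} rests on the estimate
\begin{equation}\label{eq:theirs}
 \sup_{A\text{ convex}}\max\{\PP(G\in A^{\eps}\setminus A),\,
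 \PP(G\in A\setminus A^{-\eps})\}\le 4d^{1/4}\tau^{-1/2}\eps ,
\end{equation}
where $A^{\pm\eps}$ are the outer and inner Euclidean parallel sets. This estimate uses
only one eigenvalue of $V$. It concerns balls, although the smoothing in \cite{ZXR} is over
cubes. It also allows all normal directions, although their maximum degree test
\cite[Example~3]{ZXR} needs only $d$ of them. We ask for the best possible estimate when
the covariance, the shape of the strip and the set of normals are all prescribed.

The answer comes from the testing problem which motivates that example, the detection of
degree heterogeneity. We prove that, up to absolute constants, \emph{the best coefficient
of $\eps$ equals the smallest size of an exponential tilt of $G$ that can be detected
uniformly over the prescribed directions}. So every test yields an anti-concentration
inequality, and every lower bound for testing yields a polyhedron with a heavy boundary.

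The closest earlier results concern Euclidean strips. Ball \cite{Ball} bounded the standard
Gaussian perimeter of a convex set by $4d^{1/4}$. Nazarov \cite{Naz} showed by a random
polytope that this order is attained, and found the order $\|V^{-1}\|_{\rm HS}^{1/2}$ for a
general covariance. See \cite{Raic,NP} for constants and other proofs, and
\cite{Liv,BGHT} for other measures. For polyhedra with $N$ facets, Nazarov's inequality
gives the order $\sqrt{\log N}$ \cite{KOS,CCK17}; related bounds for Gaussian maxima are in
\cite{CCK15,DZ,Gie}. The rates $d^{1/4}$ and $\sqrt{\log N}$ are also classical in signal
detection \cite{IS,Bar}. We are not aware of an earlier general equivalence between the two
problems, or of a determination of the maximal Gaussian perimeter for a general norm. Our
result gives, for instance, the order $d^{(p-1)/(2p)}$ for $\ell_p$ strips when $V=I$ and
$1<p<2$ is fixed, where Ball's inequality gives $d^{1/4}$.

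Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:results} states the equivalence,
evaluates it for degree covariances and derives the consequences for smoothing
inequalities. Section~\ref{sec:disc} discusses limitations. The proofs are collected in the
appendix.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $Z$ for a standard normal vector in $\R^d$,
$\varphi$ for its density, and $\Phi$ for the univariate standard normal distribution
function. The convex set distance $\dC(W,G)$ is the supremum of
$|\PP(W\in A)-\PP(G\in A)|$ over convex Borel sets $A$. The notation $x\asymp y$ means that
$x/y$ lies between two positive absolute constants.

Let $Y$ be a random vector in $\R^d$ with $\E e^{\theta\cdot Y}<\infty$ for all $\theta$.
Its \emph{tilt} $\PP_\theta$ has density
$\ell_\theta(y)=e^{\theta\cdot y}/\E e^{\theta\cdot Y}$ with respect to the law $\PP_0$ of
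$Y$. The tilt of $N(0,V)$ is $N(V\theta,V)$.

\begin{Definition}
Let $T\subset\R^d\setminus\{0\}$ be non-empty. For $b:T\to(-\infty,\infty]$ put
$F_b(x)=\sup_{u\in T}\{u\cdot x-b(u)\}$. The \emph{worst-case strip probability} is
\[
 S_Y(T,\eps)=\sup_b\PP\bigl(0<F_b(Y)\le\eps\bigr).
\]
The \emph{detection radius} $\rho_Y(T)\in[0,\infty]$ is the infimum of those $r>0$ for
which there is a measurable test $\psi:\R^d\to[0,1]$ with
\begin{equation}\label{eq:test}
 \E_0\psi+\E_{su}(1-\psi)\le\tfrac12\qquad\text{for all }u\in T,\ s\ge r .
\end{equation}
\end{Definition}

Boundary strips of general convex sets are a special case. Let $Q$ be the closed unit ball
of a norm, let $\|u\|_*=\max_{v\in Q}u\cdot v$ be the dual norm, and put
$T_Q=\{u:\|u\|_*=1\}$. With $A\ominus\eps Q=\{x:x+\eps Q\subset A\}$, we have
\begin{equation}\label{eq:strip}
 S_Y(T_Q,\eps)=\sup_{A\text{ closed convex}}
 \max\bigl\{\PP(Y\in(A+\eps Q)\setminus A),\,
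 \PP(Y\in A\setminus(A\ominus\eps Q))\bigr\}.
\end{equation}
To see this, note that every closed convex set has the form $A=\{F_b\le0\}$, and that
$\sup_{v\in Q}F_b(x+\eps v)=F_b(x)+\eps$. Hence $A\ominus\eps Q=\{F_b\le-\eps\}$ and
$A+\eps Q\subset\{F_b\le\eps\}$. Since a constant may be added to $b$, \eqref{eq:strip}
follows. For the Euclidean ball, $S_G(T_Q,\eps)$ is the left-hand side of
\eqref{eq:theirs}.

In the hypergraph $\mathbb G_{n,(p_2,\dots,p_K)}$, each $k$-subset of $\{1,\dots,n\}$,
$2\le k\le K$, is a hyperedge independently with probability $p_k$. Let $\mathbf Y$ list
the degrees of the vertices in a fixed set $\mathcal M$ of size $d\ge2$. By
\cite[Lemma~1]{ZXR}, the degrees have variance and covariance
\[
 \sigma_{\rm diag}=\sum_{k=2}^K\binom{n-1}{k-1}p_k(1-p_k),\qquad
 \sigma_{\rm off}=\sum_{k=2}^K\binom{n-2}{k-2}p_k(1-p_k).
\]
Assume that $\sigma_{\rm diag}>\sigma_{\rm off}$, and put
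$\sigma^2=\sigma_{\rm diag}+(d-1)\sigma_{\rm off}$ and
$\tau=(\sigma_{\rm diag}-\sigma_{\rm off})/\sigma^2$. Then $\mathbf Y/\sigma$ has covariance
matrix
\begin{equation}\label{eq:V}
 V_\tau=\tau I+(1-\tau)d^{-1}\one\one^{\top},\qquad 0<\tau\le1 .
\end{equation}
Tilting $\mathbf Y$ by $\theta$ adds $\sum_{v\in e\cap\mathcal M}\theta_v$ to the log-odds
of each hyperedge $e$. This is the hypergraph $\beta$-model of degree heterogeneity
\cite{Stasi}; detection in $\beta$-models is studied in \cite{MMS,NB}.

\section{Matching Bounds for Boundary Strips}\label{sec:results}

\begin{Theorem}\label{thm:main}
Let $G\sim N(0,V)$ with $V$ positive definite. For every non-empty
$T\subset\R^d\setminus\{0\}$ and every $\eps>0$,
\[
 \tfrac1{20}\min\{1,\eps\rho_G(T)\}\ \le\ S_G(T,\eps)\ \le\ 22\min\{1,\eps\rho_G(T)\}.
\]
The lower bound also holds with $G$ replaced by any random vector $Y$ such that
$\E e^{\theta\cdot Y}<\infty$ for all $\theta$, in particular by the degree vector.
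\end{Theorem}

For the lower bound we place one half-space, at a random distance, in each direction of a
least favourable prior. This extends the construction of Nazarov \cite{Naz}. The upper
bound is the harder direction. Given a polyhedron, we choose a slope for each facet by a
variational problem and obtain a convex function. A Stein interpolation then shows that the
gradient of this function, at a suitable random point, is a tilt which is hard to detect.

\begin{Remark}
Suppose that $T$ has $N$ elements and $\Var(u\cdot G)=1$ for $u\in T$. The test which
rejects when $\max_{u\in T}u\cdot G>\sqrt{2\log(2N)}$ shows that
$\rho_G(T)\le\sqrt{2\log(2N)}+1$. So Theorem~\ref{thm:main} contains Nazarov's inequality,
with a larger constant. In the same way the chi-square test gives the order $d^{1/4}$ in
Ball's inequality. For a particular $T$, either inequality can be improved in order exactly
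when some test detects signals of smaller order.
\end{Remark}

\subsection{Degree Covariances in $\mathbb G_{n,(p_2,\dots,p_K)}$}

For the matrices \eqref{eq:V}, one formula covers all norms that treat the vertices alike
and ignore signs.

\begin{Theorem}\label{thm:sym}
Let $d\ge2$ and $G\sim N(0,V_\tau)$. Suppose that the unit ball $Q$ is invariant under
permutations and sign changes of the coordinates, and put
\[
 R(Q)=\max\Bigl\{\|a\|_*:\ \sum_{i=1}^d\bigl(e^{a_i^2}-1\bigr)\le\sqrt d\Bigr\}.
\]
Then $R(Q)/9\le\sqrt\tau\,\rho_G(T_Q)\le100R(Q)$. Consequently, for all $\eps>0$,
\[
 S_G(T_Q,\eps)\asymp\min\{1,\ R(Q)\,\tau^{-1/2}\eps\}.
\]
\end{Theorem}

The case $\tau=1$ is the standard Gaussian measure. The evaluation of $\rho_G$ uses the
usual tools of detection theory, and its $\ell_q$ and sparse cases agree with known rates
\cite{IS,Bar,CCT}. The conclusion about convex sets comes from Theorem~\ref{thm:main}.

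\begin{Example}\label{ex:table}
Enclosing $Q$ in a Euclidean ball and applying \eqref{eq:theirs} gives the coefficient
$4d^{1/4}\max_{v\in Q}|v|$ in place of $R(Q)$. The table compares their orders. Here
$1/p+1/q=1$, and $Q_k=\{v:\|v\|_\infty\le1,\ \|v\|_1\le k\}$ for $k\in\{1,\dots,d\}$.
\begin{center}
\begin{tabular}{lll}
\toprule
$Q$ & from \eqref{eq:theirs} & order of $R(Q)$\\
\midrule
$\ell_p$ ball, $2\le p\le\infty$ & $d^{3/4-1/p}$ & $d^{3/4-1/p}$\\
$\ell_p$ ball, $1\le p\le2$ & $d^{1/4}$ & $d^{1/(2q)}\min\{q,\log d\}^{1/2}$\\
$Q_k$ & $k^{1/2}d^{1/4}$ & $k\,\{\log(1+\sqrt d/k)\}^{1/2}$\\
\bottomrule
\end{tabular}
\end{center}
Thus \eqref{eq:theirs} has the right order for $p\ge2$, including the cube used in
\cite{ZXR}, and loses a power of $d$ for every fixed $p<2$. For $Q_k$ it has the right
order exactly when $k/\sqrt d$ is bounded away from zero.
\end{Example}

\begin{Example}\label{ex:robust}
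\emph{Application: stability of degree tests.}
Suppose that a test accepts when $\mathbf Y$ lies in a closed convex set $A$, and that up
to $k$ recorded degrees may each be wrong by at most $t$. Such errors can turn acceptance
into rejection exactly when $\mathbf Y\in A\setminus(A\ominus tQ_k)$. Put
\[
 \eta=tk\sqrt{\frac{\log(1+\sqrt d/k)}{\sigma_{\rm diag}-\sigma_{\rm off}}},\qquad
 \Delta=\dC\bigl((\mathbf Y-\E\mathbf Y)/\sigma,\,G\bigr),\qquad G\sim N(0,V_\tau).
\]
A strip is the difference of two nested convex sets. By Theorem~\ref{thm:sym}, the largest
probability of this event, over all $A$, is therefore within $2\Delta$ of a quantity of
order $\min\{1,\eta\}$. Consider a sequence of models with $\Delta\to0$; sufficient
conditions follow from \cite[Theorem~2]{ZXR} or \cite{Raic}. Then this probability tends to
zero uniformly in $A$ if and only if $\eta\to0$.
\end{Example}

\subsection{Consequences for Smoothing Inequalities}

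Write $|h|_3=\max_{i,j,k}\|\partial_{ijk}h\|_\infty$. The hypothesis of
\cite[Lemma~2]{ZXR} is that
\begin{equation}\label{eq:smooth}
 |\E h(W)-\E h(G)|\le\beta\,|h|_3
\end{equation}
for all $h$ with bounded Lipschitz third derivatives. Its conclusion is
$\dC(W,G)\le Cd^{9/16}\tau^{-3/8}\beta^{1/4}$ with an absolute constant $C$. Inserting
Theorem~\ref{thm:main} into the proof of that lemma gives the following.

\begin{Corollary}\label{cor}
Let $G\sim N(0,V)$ with $V$ positive definite, and let $W$ satisfy \eqref{eq:smooth}. For
every non-empty $T\subset\{u:\|u\|_1=1\}$,
\[
 \sup_b\bigl|\PP(F_b(W)\le0)-\PP(F_b(G)\le0)\bigr|\le85\,\rho_G(T)^{3/4}\beta^{1/4}.
\]
\end{Corollary}

Take $V=V_\tau$ and suppose that every $u\in T$ has at most $k$ non-zero entries. Then
$T\subset T_{Q_k}$, and $d^{9/16}$ is replaced by $k^{3/4}\{\log(1+\sqrt d/k)\}^{3/8}$. The
case $k=1$ covers the maximum degree; a bound of this type is in
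\cite[Proposition~2.6]{GL}. The case $k=d$ covers all convex sets and returns $d^{9/16}$.
By Theorem~\ref{thm:sym}, no better estimate for strips formed with cubes can lower that
exponent.

The next result applies to every method of smoothing. For $h\in C^m(\R^d)$ put
\[
 |h|_{m,Q}=\sup_x\ \sup_{v_1,\dots,v_m\in Q}|D^mh(x)[v_1,\dots,v_m]|.
\]
Let $\omega_m(\beta)$ be the supremum of $\dC(W,G)$ over all $W$ such that
$|\E h(W)-\E h(G)|\le\beta|h|_{m,Q}$ whenever $|h|_{m,Q}<\infty$.

\begin{Theorem}\label{thm:smooth}
Let $G\sim N(0,V)$ with $V$ positive definite, let $Q$ be the unit ball of any norm, and
put $\rho=\rho_G(T_Q)$. For all integers $m\ge1$ and all $\beta>0$,
\[
 \omega_m(\beta)\ge c_m\min\bigl\{1,(\rho^m\beta)^{1/(m+1)}\bigr\},
\]
where $c_m>0$ depends only on $m$. For $m=1$, which corresponds to the Wasserstein distance
of the norm, this is the exact order:
$\omega_1(\beta)\asymp\min\{1,\sqrt{\rho\beta}\}$.
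\end{Theorem}

For the Euclidean norm, the upper bound with $m=1$ is known; see \cite{NPY}.

\begin{Example}\label{ex:lemma}
If $Q$ is the $\ell_1$ ball, then $|h|_{3,Q}=|h|_3$. Let $d\ge2$, $0<\tau\le1$, $\beta>0$
and $G\sim N(0,V_\tau)$. Theorems~\ref{thm:sym} and~\ref{thm:smooth} give a vector $W$
which satisfies \eqref{eq:smooth} and
\[
 \dC(W,G)\ge c\min\bigl\{1,\ (\log d)^{3/8}\tau^{-3/8}\beta^{1/4}\bigr\},
\]
with an absolute $c>0$. Quadratic test functions show that $W$ is centred with covariance
$V_\tau$. Hence the powers $\beta^{1/4}$ and $\tau^{-3/8}$ in \cite[Lemma~2]{ZXR} cannot be
improved, even for degree covariances, and the lemma has no dimension-free version.
\end{Example}

\section{Discussion and Future Work}\label{sec:disc}

Theorem~\ref{thm:main} identifies worst-case Gaussian anti-concentration with a detection
radius, up to constants that we have not optimised. The radius still has to be computed in
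each case, as we did for degree covariances, but the literature on signal detection is
available for this purpose.

Our lower bounds concern the boundary estimate and the smoothing lemma. They do not bound
from below the distance between the degree vector and its normal approximation. That vector
is a sum of independent vectors, and for such sums Ling \cite{Ling} and Zhilova \cite{Zhi}
have removed the perimeter factor from the Berry--Esseen inequality. We also do not claim
that Theorem~\ref{thm:smooth} is sharp for $m\ge2$. In particular, we do not address which
power of $d$ can be reached under \eqref{eq:smooth} by other smoothing constructions.

The lower bound of Theorem~\ref{thm:main} holds for the degree vector itself, with the
$\beta$-model as the alternative. Our upper bound uses log-concavity and Gaussian
integration by parts. A discrete version, for strips that are wide compared with the effect
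of one hyperedge, would be a step towards removing the condition $\Delta\to0$ from
Example~\ref{ex:robust}.

\appendix
\section{Technical Proofs}

Writing $G=V^{1/2}Z$ and replacing $T$ and $Q$ by $V^{1/2}T$ and $V^{-1/2}Q$ leaves $S$,
$\rho$ and $\omega_m$ unchanged. So we may take $G=Z$ in Theorems~\ref{thm:main}
and~\ref{thm:smooth}; the tilt of $Z$ by $a$ is the law of $Z+a$. Integrals over subsets of
hyperplanes are with respect to $(d-1)$-dimensional Hausdorff measure, and $D(X\|Z)$ is the
relative entropy of the law of $X$ with respect to that of $Z$. We use the Gibbs
variational inequality
\begin{equation}\label{eq:gibbs}
 \E H(X)\le D(X\|Z)+\log\E e^{H(Z)} .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}: the lower bound}\label{app:lower}

Here $Y$ is any random vector with all exponential moments finite.

\begin{Lemma}\label{lem:prior}
If $0<r<\rho_Y(T)$, there are finitely many $\theta_j=s_ju_j$, with $u_j\in T$ and
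$s_j\ge r$, and weights $\pi_j>0$ with sum $1$, such that
$\ell=\sum_j\pi_j\ell_{\theta_j}$ satisfies
\begin{equation}\label{eq:bayes}
 \E\min\{1,\ell(Y)\}\ge\tfrac12 .
\end{equation}
Moreover, any mixture $\ell$ of tilts which satisfies \eqref{eq:bayes} has
\begin{equation}\label{eq:twelfth}
 \E\bigl[\tfrac13\ell(Y)\,e^{-\ell(Y)/3}\bigr]\ge\tfrac1{12}.
\end{equation}
\end{Lemma}

\begin{proof}
The first part is the standard minimax argument. Tests form a convex, weak$^*$ compact
subset of $L^\infty(\PP_0)$, and the risk on the left of \eqref{eq:test} is affine and
weak$^*$ continuous in $\psi$. No test satisfies all the inequalities \eqref{eq:test}. By
compactness, the same is true for some finite family $\theta_1,\dots,\theta_N$ of
alternatives. The corresponding risk vectors form a compact convex set disjoint from
$(-\infty,\frac12]^N$. A separating hyperplane gives a probability vector $\pi$ such that
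$\E_0[\psi+(1-\psi)\ell]>\frac12$ for all $\psi$. Take $\psi=\ind(\ell>1)$ and discard zero
weights.

For the second part, we claim that
\[
 \tfrac y3e^{-y/3}\ge\tfrac14\min\{1,y\}-\tfrac y{24}\qquad(y\ge0).
\]
On $[0,1]$ this follows from $e^{-1/3}/3>5/24$. On $[1,6]$ the left side is unimodal and
exceeds $5/24$ at both ends, while the right side is at most $5/24$. For $y\ge6$ the right
side is not positive. As $\E\ell(Y)=1$, taking expectations gives the bound
$\frac18-\frac1{24}=\frac1{12}$.
\end{proof}

Fix $0<r<\rho_Y(T)$ and take the mixture of Lemma~\ref{lem:prior}. We choose random
thresholds by the Gumbel-max device. Let $\xi_j$ be independent standard exponential
variables, and put
\begin{equation}\label{eq:gumbel}
 g_j(x)=\log\frac{\pi_j\ell_{\theta_j}(x)}{3\xi_j},\qquad g=\max_jg_j .
\end{equation}
Each $g_j$ is affine with gradient $\theta_j$. For fixed $x$, independence gives
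$\PP_\xi(g(x)\le y)=\exp\{-e^{-y}\ell(x)/3\}$. Therefore
\[
 \PP_\xi(0<g(x)\le\eps r)=e^{-e^{-\eps r}\ell(x)/3}-e^{-\ell(x)/3}
 \ge(1-e^{-\eps r})\,\tfrac13\ell(x)e^{-\ell(x)/3}.
\]
By Fubini's theorem and \eqref{eq:twelfth}, some value of $\xi$ satisfies
$\PP(0<g(Y)\le\eps r)\ge(1-e^{-\eps r})/12$. The function $\max_jg_j/s_j$ has the form
$F_b$, with $b=\infty$ outside $\{u_1,\dots,u_N\}$. Since $s_j\ge r$, it lies in $(0,\eps]$
whenever $g$ lies in $(0,\eps r]$. Hence
\[
 S_Y(T,\eps)\ge\frac{1-e^{-\eps r}}{12}\ge\frac{1-e^{-1}}{12}\min\{1,\eps r\}
 \ge\frac1{20}\min\{1,\eps r\}.
\]
Letting $r\uparrow\rho_Y(T)$ gives the lower bound. \qed

\subsection{Proof of Theorem \ref{thm:main}: the upper bound}

We need three lemmas. The first attaches a convex function to a polyhedron, by a
variational argument in the spirit of Minkowski's existence theorem for polytopes.

\begin{Lemma}\label{lem:potential}
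Let $L_j(x)=u_j\cdot x-b_j$, $1\le j\le N$, be non-constant affine functions with distinct
zero sets. Put $A=\{\max_jL_j\le0\}$, and suppose that
\[
 w_j:=\frac1{|u_j|}\int_{A\cap\{L_j=0\}}\varphi>0\qquad\text{for all }j .
\]
Then there are $\lambda_1,\dots,\lambda_N>0$ with the following property. Let
$f=\max\{0,\lambda_1L_1,\dots,\lambda_NL_N\}$, let $C_j=\{f=\lambda_jL_j\}$, and let $X$
have density proportional to $e^f\varphi$. Then
\[
 D(X\|Z)\le1\qquad\text{and}\qquad\sum_jw_j\le e\sum_j\lambda_j\PP(X\in C_j).
\]
\end{Lemma}

\begin{proof}
Consider the continuous function
\[
 J(\lambda)=\E e^{f(Z)}+\sum_j\frac{w_j}{\lambda_j},\qquad\lambda\in(0,\infty)^N,
\]
where $f$ depends on $\lambda$. For each $j$ we have
$J(\lambda)\ge\E e^{\lambda_jL_j(Z)}+w_j/\lambda_j$, which tends to infinity as
$\lambda_j\to0$ or $\lambda_j\to\infty$. So $J$ has a minimiser, and we fix one. The affine
functions $0,\lambda_1L_1,\dots,\lambda_NL_N$ are distinct. Hence ties in the maximum have
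measure zero, and $A,C_1,\dots,C_N$ partition $\R^d$ up to null sets. By dominated
convergence we may differentiate under the expectation, and
$\lambda_j\,\partial J/\partial\lambda_j=0$ reads
\begin{equation}\label{eq:foc}
 \int_{C_j}fe^f\varphi=\frac{w_j}{\lambda_j}.
\end{equation}

The image under $f$ of the measure with density $e^f\varphi$ on $C_j$ has density
\[
 q_j(t)=\frac{e^t}{\lambda_j|u_j|}\int_{C_j\cap\{\lambda_jL_j=t\}}\varphi,\qquad t\ge0 .
\]
The set $C_j$ is convex, and marginals of log-concave functions are log-concave \cite{Pre}.
So $q_j$ is log-concave on $[0,\infty)$. Since $C_j\cap\{L_j=0\}=A\cap\{L_j=0\}$, we have
$q_j(0)=w_j/\lambda_j$. Thus \eqref{eq:foc} says that $\int_0^\infty tq_j(t)\,dt=q_j(0)$.
Log-concavity gives $q_j(0)q_j(s+t)\le q_j(s)q_j(t)$. Integrating over $s,t\ge0$, we get
\[
 q_j(0)^2=q_j(0)\int_0^\infty tq_j(t)\,dt\le\Bigl(\int_0^\infty q_j(t)\,dt\Bigr)^2 .
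\]
With $\kappa=\E e^{f(Z)}\ge1$, it follows that
\begin{equation}\label{eq:cell}
 \int_{C_j}fe^f\varphi=\frac{w_j}{\lambda_j}\le\int_{C_j}e^f\varphi=\kappa\,\PP(X\in C_j).
\end{equation}
Since $f=0$ on $A$, summing over $j$ gives $\E f(X)\le1$. Hence
\[
 0\le D(X\|Z)=\E f(X)-\log\kappa\le1-\log\kappa .
\]
This shows that $D(X\|Z)\le1$ and $\kappa\le e$. Finally, multiply \eqref{eq:cell} by
$\lambda_j$ and sum over $j$.
\end{proof}

The second lemma shows that the gradient of such a function is hard to detect. It is
related to Harg\'e's convex-order comparison for log-concave perturbations of a Gaussian
\cite{Har}, and to the reverse logarithmic Sobolev inequality of Eldan and Ledoux
\cite{EL}, which involves the Gaussian width of the set of gradients.

\begin{Lemma}\label{lem:stein}
Let $f:\R^d\to\R$ be convex and Lipschitz. Let $X$ have density proportional to
$e^f\varphi$ and be independent of $Z$. For every convex $H\in C^2(\R^d)$ with bounded first
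and second derivatives,
\begin{equation}\label{eq:cx}
 \E H(Z+\nabla f(X))\le\E H(X).
\end{equation}
Consequently $D(Z+\nabla f(X)\,\|\,Z)\le D(X\|Z)$.
\end{Lemma}

\begin{proof}
Suppose first that $f$ is smooth with bounded second derivatives. Put
\[
 X_t=tX+(1-t)\nabla f(X)+\sqrt{1-t^2}\,Z,\qquad0\le t\le1 .
\]
The function $t\mapsto\E H(X_t)$ is continuous on $[0,1]$, and for $0<t<1$,
\[
 \frac d{dt}\E H(X_t)=\E\bigl[(X-\nabla f(X))\cdot\nabla H(X_t)\bigr]
 -\frac t{\sqrt{1-t^2}}\,\E\bigl[Z\cdot\nabla H(X_t)\bigr].
\]
Integration by parts gives the Stein identity
$\E[(X-\nabla f(X))\cdot v(X)]=\E\operatorname{div}v(X)$ for bounded $C^1$ vector fields $v$
with bounded derivatives. Conditionally on $Z$, it turns the first term into
\[
 \E\tr\bigl[\nabla^2H(X_t)\,\{tI+(1-t)\nabla^2f(X)\}\bigr].
\]
Conditionally on $X$, the Gaussian Stein identity turns the subtracted term into
$t\,\E\tr\nabla^2H(X_t)$. Hence
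\[
 \frac d{dt}\E H(X_t)=(1-t)\,\E\tr\bigl[\nabla^2H(X_t)\nabla^2f(X)\bigr]\ge0,
\]
because both matrices are positive semidefinite. This proves \eqref{eq:cx} for smooth $f$.

In general, apply this to $f_\delta(x)=\E f(x+\delta Z)$, which is convex and smooth with
bounded first and second derivatives. As $\delta\downarrow0$, we have $f_\delta\to f$
uniformly, and $\nabla f_\delta\to\nabla f$ boundedly and almost everywhere. Dominated
convergence gives \eqref{eq:cx}.

Put $\Theta=\nabla f(X)$. The density of $Z+\Theta$ is $e^H\varphi$, where
\[
 H(x)=\log\E\exp\{\Theta\cdot x-|\Theta|^2/2\}.
\]
This function is smooth and convex, and its first two derivatives are bounded because
$\Theta$ is bounded. Also $\E e^{H(Z)}=1$. By \eqref{eq:cx} and \eqref{eq:gibbs},
\[
 D(Z+\Theta\,\|\,Z)=\E H(Z+\Theta)\le\E H(X)\le D(X\|Z).\qedhere
\]
\end{proof}

The third lemma bounds the mean size of a shift which is hard to detect.

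\begin{Lemma}\label{lem:amplify}
Let $(\Lambda,U)$ take finitely many values in $[0,\infty)\times T$ and be independent of
$Z$. If $D(Z+\Lambda U\,\|\,Z)\le1$, then $\E\Lambda\le\{4+8\log(5/3)\}\,\rho_Z(T)$.
\end{Lemma}

\begin{proof}
Let $\rho_Z(T)<r<\infty$, and let $\psi$ satisfy \eqref{eq:test}. Fix an integer $k\ge16$.
Given an observation $x$, draw independent standard normal vectors $Z_1,\dots,Z_k$ with
average $\bar Z$, and put $x_i=x/\sqrt k+Z_i-\bar Z$. If $x\sim N(a,I)$, then the $x_i$ are
independent with law $N(a/\sqrt k,I)$. Let $B$ be the event that
\[
 \frac1k\sum_{i=1}^k\psi(x_i)\ge\E\psi(Z)+\frac14 .
\]
By Hoeffding's inequality, $B$ has probability at most $e^{-k/8}$ when $a=0$. When $a=su$
with $u\in T$ and $s\ge r\sqrt k$, each summand has mean at least $\E\psi(Z)+\frac12$, so
$B$ has probability at least $1-e^{-k/8}$.

Now let $x=Z+\Lambda U$. Adjoining the independent vectors $Z_i$ does not change the
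relative entropy. The Gibbs inequality for the function $\frac k8\ind_B$ therefore gives
\[
 \frac k8(1-e^{-k/8})\,\PP(\Lambda\ge r\sqrt k)\le\frac k8\,\PP(B)\le1+\log2 .
\]
For $k\ge16$ this implies $\PP(\Lambda\ge r\sqrt k)\le16/k$. Taking
$k=\lfloor t^2\rfloor$ for $t\ge4$, we obtain
\[
 \frac{\E\Lambda}r\le4+\int_4^\infty\frac{16}{t^2-1}\,dt=4+8\log(5/3).
\]
Let $r\downarrow\rho_Z(T)$.
\end{proof}

We can now prove the upper bound. First let $F=\max_{j\le N}L_j$, where
$L_j(x)=u_j\cdot x-b_j$ and the $u_j\in T$ are distinct. Ties have measure zero, so $F(Z)$
has density
\[
 p(t)=\sum_j\frac1{|u_j|}\int_{\{F\le t\}\cap\{L_j=t\}}\varphi .
\]
For all but finitely many $t$, the hyperplanes $\{L_j=t\}$ are distinct. Fix such a $t$
with $p(t)>0$. Discard the indices whose terms vanish; this can only increase the other
terms. Apply Lemma~\ref{lem:potential} to the remaining functions $L_j-t$.

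Put $(\Lambda,U)=(\lambda_j,u_j)$ when $X\in C_j$, and $(\Lambda,U)=(0,u_1)$ otherwise. Then
$\nabla f(X)=\Lambda U$ almost surely. Lemmas~\ref{lem:potential} and~\ref{lem:stein} give
$D(Z+\Lambda U\,\|\,Z)\le1$. Hence Lemmas~\ref{lem:potential} and~\ref{lem:amplify} give
\[
 p(t)\le e\,\E\Lambda\le e\{4+8\log(5/3)\}\rho_Z(T)\le22\rho_Z(T).
\]
Thus $\PP(0<F(Z)\le\eps)\le22\eps\rho_Z(T)$.

For general $b\not\equiv\infty$, choose a countable dense subset of
$\{(u,b(u)):b(u)<\infty\}$. It exhibits $F_b$ as the increasing limit of finite maxima
$F_N$. If $0<F_b(x)\le\eps$, then $0<F_N(x)\le\eps$ for all large $N$. Fatou's lemma gives
$S_Z(T,\eps)\le22\eps\rho_Z(T)$. As $S_Z(T,\eps)\le1$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:sym}}

Write $R=R(Q)$. By Theorem~\ref{thm:main} it suffices to bound $\rho_G(T_Q)$.

\emph{Upper bound.} Under $\PP_\theta$, the vector $\sqrt\tau V_\tau^{-1}G$ has law
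$N(a,\tau V_\tau^{-1})$ with $a=\sqrt\tau\,\theta$. As $I-\tau V_\tau^{-1}$ is positive
semidefinite, we can add independent noise to obtain $x\sim N(a,I)$. We reject when
\[
 \Xi:=\sum_{i=1}^d\Bigl(e^{x_i^2/8}-\frac2{\sqrt3}\Bigr)\ge\sqrt d .
\]
Direct integration gives $\E e^{x_i^2/8}=\frac2{\sqrt3}e^{a_i^2/6}$ and
$\E e^{x_i^2/4}=\sqrt2\,e^{a_i^2/2}$. For $a=0$, Chebyshev's inequality bounds the rejection
probability by $\sqrt2-\frac43<0.1$. Now let $\|a\|_*\ge100R$.

Suppose first that $a_i^2\ge16\log(3d)$ for some $i$. Then $|a_i|\ge\sqrt{8\log(3d)}+1$. So
with probability at least $\Phi(1)>0.8$ we have $e^{x_i^2/8}\ge3d$, which forces rejection.

Suppose next that $a_i^2<16\log(3d)$ for all $i$. The statistic $\Xi$ is stochastically
increasing in each $|a_i|$, so it suffices to bound the acceptance probability when the
mean is $a/4$. Put $y_i=e^{a_i^2/96}-1$ and $y=\sum_iy_i$. Since $\|a/\sqrt{9600}\|_*>R$,
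convexity and the definition of $R$ give
\[
 y\ge100\sum_i\bigl(e^{a_i^2/9600}-1\bigr)>100\sqrt d .
\]
At mean $a/4$ we have $\E\Xi\ge y$. Since $(1+y_i)^2\le(3d)^{1/3}\le2\sqrt d$, we also have
\[
 \Var\Xi\le\sqrt2\sum_i(1+y_i)^3\le\sqrt2\sum_i\{1+3y_i(1+y_i)^2\}
 \le\sqrt2\,(d+6\sqrt d\,y)\le10\sqrt d\,y .
\]
The acceptance probability is therefore at most $10\sqrt d\,y/(0.99y)^2<0.2$.

In both cases the two errors sum to less than $\frac12$. Hence
$\sqrt\tau\,\rho_G(T_Q)\le100R$.

\emph{Lower bound.} We use the second moment method. The dual norm has the symmetries of
$Q$, so it is monotone in the absolute values of the coordinates. Let $a$ attain $R$, with
$a_1\ge\dots\ge a_d\ge0$, and put $N=\lfloor d/2\rfloor$. Since $d\le3N$, the triangle
inequality gives $\|(a_1,\dots,a_N,0,\dots,0)\|_*\ge R/3$.

The vectors $v_i=(e_{2i-1}-e_{2i})/\sqrt2$, $i\le N$, are orthonormal and satisfy
$V_\tau v_i=\tau v_i$. Take independent uniform signs $\zeta_i$ and an independent uniform
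permutation $\chi$ of $\{1,\dots,N\}$, and put
\[
 \Theta=\frac1{2\sqrt\tau}\sum_{i=1}^N\zeta_i\,a_{\chi(i)}v_i .
\]
Then $\sqrt\tau\|\Theta\|_*\ge R/(6\sqrt2)\ge R/9$. Let $\ell$ be the average of
$\ell_\Theta$ over $\Theta$, and let $\Theta'$ be an independent copy of $\Theta$. We have
\[
 \E\ell(G)^2=\E e^{\Theta\cdot V_\tau\Theta'}=\E\prod_{i=1}^N\cosh(a_ia_{\chi(i)}/4).
\]
Put $z_i=e^{a_i^2}-1$. Comparing power series gives $\cosh(a_ia_j/4)\le1+z_iz_j/16$. The
$k$th elementary symmetric polynomial $s_k$ of $z_1,\dots,z_N$ is at most $d^{k/2}/k!$, and
$k!\binom Nk\ge(N/e)^k$. Expanding the product, we find
\[
 \E\ell(G)^2\le\sum_{k=0}^N\frac{s_k^2}{16^k\binom Nk}
 \le\exp\Bigl(\frac{ed}{16N}\Bigr)\le e^{3e/16}<2 .
\]
The risk of any test, averaged over $\Theta$, is thus at least
$\E\min\{1,\ell(G)\}=1-\frac12\E|\ell(G)-1|>\frac12$. Hence
$\sqrt\tau\,\rho_G(T_Q)\ge R/9$. \qed

\subsection{Calculations for Example \ref{ex:table}}

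Call $a$ feasible if $\sum_i(e^{a_i^2}-1)\le\sqrt d$. A feasible $a$ has $|a|^2\le\sqrt d$
and $\|a\|_\infty^2\le\log(1+\sqrt d)$. The vector $a^{(k)}$ with $k$ entries equal to
$\{\log(1+\sqrt d/k)\}^{1/2}$, and all others zero, is feasible.

The dual norm of $Q_k$ is the sum of the $k$ largest absolute entries. By Jensen's
inequality it is maximised by $a^{(k)}$.

For $1\le q\le2$ we have $\|a\|_q\le d^{1/q-1/2}|a|\le d^{1/q-1/4}$, and $a^{(d)}$ attains
this order.

For $2\le q<\infty$, the inequality $e^x-1\ge(1+2x/q)^{q/2}-1\ge(2x/q)^{q/2}$ gives
$\|a\|_q\le\sqrt{q/2}\,d^{1/(2q)}$. For $2\le q\le\infty$ we also have
$\|a\|_q\le\|a\|_\infty^{1-2/q}|a|^{2/q}\le C\sqrt{\log d}\,d^{1/(2q)}$. For the lower bound
take $a^{(k)}$ with $k=\lceil e^{-q}\sqrt d\,\rceil$ if $e^q\le\sqrt d$. Its $\ell_q$ norm
is at least $e^{-1}d^{1/(2q)}\{\log(1+e^q/2)\}^{1/2}$. If $e^q>\sqrt d$, take $k=1$ and
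note that $d^{1/(2q)}\le e$.

\subsection{Proof of Corollary \ref{cor}}

We follow the proof of \cite[Lemma~2]{ZXR}. Averaging the indicator of a Borel set four
times over translates by $[-\delta,\delta]^d$ gives a function $h$ with Lipschitz third
derivatives and $|h|_3\le\delta^{-3}$ \cite[Lemma~9]{GRR}. Let $h_+$ and $h_-$ be obtained
in this way from $\{F_b\le4\delta\}$ and $\{F_b\le-4\delta\}$. Since
$F_b(x+y)\le F_b(x)+\|y\|_\infty$,
\[
 \ind(F_b\le-8\delta)\le h_-\le\ind(F_b\le0)\le h_+\le\ind(F_b\le8\delta).
\]
By \eqref{eq:smooth} and Theorem~\ref{thm:main}, the difference of the two probabilities is
at most $176\,\delta\rho_G(T)+\beta\delta^{-3}$. The infimum over $\delta>0$ is
$4(176\rho_G(T)/3)^{3/4}\beta^{1/4}\le85\rho_G(T)^{3/4}\beta^{1/4}$. \qed

\subsection{Proof of Theorem \ref{thm:smooth}}

Take $G=Z$. A chi-square test shows that $\rho<\infty$. For $v\in Q\setminus\{0\}$, the
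shift $v/|v|$ has dual norm at least $|v|$, and every test has risk at least
$2\Phi(-\frac12)>\frac12$ against it. Thus, with $r=\rho/2$,
\begin{equation}\label{eq:radius}
 |v|\le\rho=2r\qquad(v\in Q).
\end{equation}

\emph{Step 1: a prior on a sphere.} Take the mixture $\ell$ of Lemma~\ref{lem:prior}. By
concavity of the minimum, symmetrising the prior under $\theta\mapsto-\theta$ preserves
\eqref{eq:bayes}. Next replace each $\theta_j$ by $\theta_j'=r\theta_j/\|\theta_j\|_*$, and
call the new mixture $\ell'$. The set $B=\{\ell'\le1\}$ is symmetric and convex. By
Anderson's inequality \cite{And}, $\PP(Z+s\theta_j\in B)$ is non-increasing in $s\ge0$.
Hence
\begin{align*}
 \E\min\{1,\ell'(Z)\}&=\PP(Z\notin B)+\sum_j\pi_j\PP(Z+\theta_j'\in B)\\
 &\ge\PP(Z\notin B)+\sum_j\pi_j\PP(Z+\theta_j\in B)\ge\E\min\{1,\ell(Z)\}.
\end{align*}
So we may assume that $\|\theta_j\|_*=r$ for all $j$, and that \eqref{eq:twelfth} holds.
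Choose $v_j\in Q$ with $\theta_j\cdot v_j=r$.

\emph{Step 2: a polyhedron.} With $g_j$ and $g$ as in \eqref{eq:gumbel}, put
$A=\{g\le0\}$ and
\[
 E_j=\{y:\ g_j(y)=0,\ g_i(y)<0\text{ for }i\ne j,\ y\cdot v_j\le5r\},\qquad
 w=\sum_j\frac1{|\theta_j|}\int_{E_j}\varphi .
\]
Write $\mu_j(x)=\pi_j\ell_{\theta_j}(x)/3$. For fixed $x$, the random variable $g_j(x)$ has
density $\mu_j(x)e^{-\mu_j(x)}$ at zero, and $\PP_\xi(g_i(x)<0)=e^{-\mu_i(x)}$. As $\xi_j$
varies, the parallel hyperplanes $\{g_j=0\}$ sweep out $\R^d$. Fubini's theorem therefore
gives
\begin{align*}
 \E_\xi w&=\sum_j\int\mu_j(x)e^{-\ell(x)/3}\,\ind(x\cdot v_j\le5r)\,\varphi(x)\,dx\\
 &\ge\frac1{12}-\frac13\sum_j\pi_j\PP\bigl((Z+\theta_j)\cdot v_j>5r\bigr)
 \ge\frac1{12}-\frac{\Phi(-2)}3>\frac1{14},
\end{align*}
where we used \eqref{eq:twelfth} and \eqref{eq:radius}. Fix $\xi$ such that $w\ge1/14$.

\emph{Step 3: moving mass onto the facets.} Let $0<\eps\le1/(8r)$, and consider the prisms
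$\{y+\eps tv_j:y\in E_j,\ 0<t\le1\}$. On the $j$th prism we have $g_j=\eps tr>0$. We also
have $g_i<\eps tr$ for $i\ne j$, because $\theta_i\cdot v_j\le r$. So the prisms are
disjoint from each other and from $A$. By \eqref{eq:radius}, on the $j$th prism,
\[
 \varphi(y+\eps tv_j)\ge e^{-5\eps r-2\eps^2r^2}\varphi(y)\ge\tfrac12\varphi(y).
\]
Let $\nu$ be the measure on the union of the prisms with density $\varphi(y)/(28w)$ at
$y+\eps tv_j$. This density is at most the Gaussian density at that point. The Jacobian of
$(y,t)\mapsto y+\eps tv_j$ is $\eps r/|\theta_j|$. Hence $\nu$ has total mass $\eps r/28$,
and under $\nu$ the coordinate $t$ is uniform on $(0,1]$ given $(j,y)$.

Gauss--Radau quadrature provides a probability measure on $[0,1]$ which has an atom
$\alpha_m>0$ at zero and the same moments of order below $m$ as the uniform law. For
$m\le3$ one may take $\frac14\delta_0+\frac34\delta_{2/3}$. Let $\nu'$ be obtained from
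$\nu$ by giving $t$ this law, and let $W$ have law $N(0,I)-\nu+\nu'$. Then
\[
 \PP(W\in A)-\PP(Z\in A)=\frac{\alpha_m\eps r}{28}.
\]
On $[0,1]$, the function $t\mapsto h(y+\eps tv_j)$ is within $\eps^m|h|_{m,Q}$ of its Taylor
polynomial of degree $m-1$. Consequently
\[
 |\E h(W)-\E h(Z)|\le\frac{\eps r}{28}\cdot2\eps^m|h|_{m,Q}\le r\eps^{m+1}|h|_{m,Q}.
\]
The choice $\eps=\min\{1/(8r),(\beta/r)^{1/(m+1)}\}$ gives
$\omega_m(\beta)\ge\frac{\alpha_m}{28}\min\{\frac18,(r^m\beta)^{1/(m+1)}\}$, which is the
lower bound.

\emph{The upper bound for $m=1$.} Let $A$ be convex, and neither empty nor $\R^d$. Put
$b(u)=\sup_{x\in A}u\cdot x$ for $u\in T_Q$. Then $F_b$ is finite and $1$-Lipschitz for the
norm with unit ball $Q$. A convex set contains the interior of its closure, so
$\{F_b<0\}\subset A\subset\{F_b\le0\}$. Let $h_+$ and $h_-$ be the truncations to $[0,1]$ of
$1-F_b/\eps$ and $-F_b/\eps$. Then $h_-\le\ind_A\le h_+$, and both functions are uniform
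limits of smooth functions with $|h|_{1,Q}\le1/\eps$. Theorem~\ref{thm:main} gives
\[
 |\PP(W\in A)-\PP(Z\in A)|\le22\eps\rho+\beta/\eps .
\]
Minimising over $\eps$ yields $\omega_1(\beta)\le2\sqrt{22\rho\beta}$. \qed

\end{document}
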